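# Minimax analysis for metric and similarity learning with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric and similarity learning is often applied when the number $m$ of classes is huge, yet the available rates of convergence to the true metric treat $m$ as a constant. We determine the minimax excess risk, up to a power of $\log n$, as a joint function of the sample size $n$, the number of classes, the noise exponent, and the Sobolev order $r$ and radius of the conditional probabilities on $[0,1]^p$. The classes are approximately balanced, and the hinge loss is weighted to balance similar and dissimilar pairs. Under the smoothness assumption of Zhou, Wang and Zhou, learning becomes possible at $n=m^{\max\{\alpha,(1+\alpha)/2\}}$, where $\alpha=\frac pr+\frac p{p+r}$. Consequently, the true metric can be learned from a sample that misses almost all classes exactly when $r/p$ exceeds the golden ratio. The rate is attained by empirical risk minimization over structured networks whose rank varies with the resolution. The lower bound holds for every algorithm and has no logarithmic loss.

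## 1 Introduction

In metric and similarity learning, one observes a sample $S=\{Z_a=(X_a,Y_a)\}_{a=1}^n$ drawn independently from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. Here $\mathcal X=[0,1]^p$ and $\mathcal Y=\{1,\dots,m\}$. The goal is a function $d(x,x')$, called a metric, that is negative when the two inputs share a label and positive otherwise. Put $\tau(y,y')=1$ for $y=y'$ and $\tau(y,y')=-1$ for $y\ne y'$.

With $m$ equally likely classes, the constant $d=1$ already has hinge risk $2/m$, so similar pairs must be reweighted when $m$ is large. Let $w(y,y')=m-1$ for $y=y'$ and $w(y,y')=1$ otherwise. The generalization error and the empirical error are
$$
\mathcal E(d)=\mathbb E\big[w(Y,Y')\big(1+\tau(Y,Y')d(X,X')\big)_+\big],
$$
$$
\mathcal E_S(d)=\frac1{n(n-1)}\sum_{a\ne b}w(Y_a,Y_b)\big(1+\tau(Y_a,Y_b)d(X_a,X_b)\big)_+ ,
$$
where $(X,Y)$ and $(X',Y')$ are independent with law $\rho$. For $m=2$ this is the risk studied by Zhou, Wang and Zhou [17]. For equally likely classes and $d\in\{\pm1\}$, it is $4(1-1/m)$ times the balanced error, the criterion in their experiments.

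Let $d_\rho$ minimize $\mathcal E$ over all measurable functions. Let $\hat d$ and $d_{\mathcal H}$ minimize $\mathcal E_S$ and $\mathcal E$ over a hypothesis space $\mathcal H$. The excess risk splits into an estimation error and an approximation error:
$$
\mathcal E(\hat d)-\mathcal E(d_\rho)=\{\mathcal E(\hat d)-\mathcal E(d_{\mathcal H})\}+\{\mathcal E(d_{\mathcal H})-\mathcal E(d_\rho)\}.
$$

Most of the literature concerns the first term [3, 4, 15]. The bounds of [15] contain the inverse probability of a similar pair, and for balanced classes they need $n\gg m^2$. For supervised contrastive learning with many classes, [7, 8] give upper bounds relative to a given hypothesis space. The approximation power of inner-product scores is studied in [10] when the density ratio of similar pairs is bounded, whereas here this ratio can grow polynomially in $m$.

Both terms were controlled in [17]. That paper derived the form of the true metric for the unweighted hinge loss and proved the rate $n^{-\frac{(\theta+1)r}{p+(\theta+2)r}}$, up to logarithms, with noise exponent $\theta$. The exponent is that of binary classification [1]. The constant depends on $m$, and the network has one sub-network per class. This leaves open what many classes really cost, and whether one has to learn the classes in order to learn the metric.

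We answer both questions. Let $\mathcal P(m,B)$ be the set of distributions satisfying Assumptions 1–3 below. In particular, each conditional probability has $W^{r,\infty}$ norm at most $B/m$, so the smoothness assumption of [17] is the case $B=m$. Define
$$
\mathcal M(n,m,B)=\inf_{\hat d}\ \sup_{\rho\in\mathcal P(m,B)}\mathbb E\,[\mathcal E(\hat d)-\mathcal E(d_\rho)],
$$
where the infimum is over all learning algorithms. Put
$$
s=\frac pr,\qquad R=\min\{m,B^{\frac s{1+s}}\},\qquad \gamma=\Big(\frac s{1+s}-\frac s2\Big)_+ .
$$
Note that $\gamma<1/2$, and that $\gamma>0$ exactly when $r>p$. For $\epsilon\in(0,1]$ let
$$
D_1(\epsilon)=R\,(B/\epsilon)^s,\qquad D_2(\epsilon)=D_1(\epsilon)\min\{\epsilon^{-2},B^s\}^{\gamma},
$$
$$
n_1(\epsilon)=\frac{D_1(\epsilon)}{\epsilon^{2+\theta}},\qquad n_2(\epsilon)=\sqrt{\frac{m\,D_2(\epsilon)}{\epsilon^{2+\theta}}}.
$$
Let $\epsilon_n$ be the smallest $\epsilon\in(0,1]$ with $n\ge\max\{n_1(\epsilon),n_2(\epsilon)\}$, and put $\epsilon_n=1$ if there is none.

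**Theorem 1 (Minimax rate).** *There are positive constants $B_0,c,C$, independent of $n,m,B$, such that for all $n\ge2$, $m\ge8$ and $B\ge B_0$,*
$$
c\,\epsilon_n^{1+\theta}\le\mathcal M(n,m,B)\le C\log^6(n)\,\epsilon_n^{1+\theta}.
$$

The contributions of the paper are the following.

- Theorem 1 covers every relation between $n$ and $m$. For $B=m$ it shows that vanishing excess risk is possible with $n=o(m)$ if and only if $r/p>(1+\sqrt5)/2$ (Corollary 1). In that regime a test point almost always belongs to a class absent from the sample.
- We approximate the true metric by a structured network with about $D_2(\epsilon)$ weights (Theorem 2). For $B=m$ and constant accuracy this is $m^{\frac pr+\frac p{p+r}}$, against $m^{\frac pr+1}$ for the construction in [17].
- We prove an oracle inequality in which the two Hoeffding components of the empirical error have different complexities (Theorem 3). The first involves the Bayes classification accuracy and only the one-variable sections of $\mathcal H$. Theorem 5 shows that both resulting sample sizes, $n_1$ and $n_2$, are necessary.

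Section 2 proves the upper bound. Section 3 proves the lower bound and derives the threshold for unseen classes. Section 4 concludes.

## 2 Generalization analysis with many classes

Write $p_i(x)=\mathrm{Prob}\{Y=i\mid X=x\}$. These functions are defined on all of $\mathcal X$, are nonnegative, and sum to one. Let $\rho_X$ be the law of $X$, let $q_i=mp_i$, and let $q=(q_1,\dots,q_m)$. On $\mathbb R^m$ we use the normalized quantities
$$
\langle v,v'\rangle=\frac1m\sum_iv_iv_i',\qquad |v|_1=\frac1m\sum_i|v_i|,\qquad |v|_2^2=\langle v,v\rangle,\qquad |v|_\infty=\max_i|v_i|.
$$
Then $|q(x)|_1=1$, and
$$
K(x,x'):=\langle q(x),q(x')\rangle=m\,\mathrm{Prob}\{Y=Y'\mid X=x,X'=x'\}.
$$

### 2.1 The true metric under the balanced risk

The following is the weighted form of the representation in [17].

**Proposition 1.** *The true metric is $d_\rho=\mathrm{sgn}(1-K)$. Truncating a metric to $[-1,1]$ does not increase its risk, and for $|d|\le1$,*
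$$
\mathcal E(d)-\mathcal E(d_\rho)=\mathbb E\big[|K-1|\,|d-d_\rho|\big].\tag{2.1}
$$

**Proof.** Truncation does not increase the hinge loss of any pair. For $|d|\le1$ the weighted loss equals $w+(m\mathbf 1_{[y=y']}-1)d$. Thus $\mathcal E(d)=\mathbb Ew+\mathbb E[(K-1)d]$, which gives both remaining claims. ∎

**Assumption 1 (Smoothness).** For some $r\in\mathbb N$ and $B\ge1$, every $i$ satisfies $\|q_i\|_{W^{r,\infty}}\le B$. The norm is the largest $L^\infty$ norm of a partial derivative of order between $0$ and $r$.

**Assumption 2 (Noise).** For some $\theta\ge0$ and $C_\theta\ge4^\theta$, we have $\mathrm{Prob}\{|K(X,X')-1|\le t\}\le C_\theta t^\theta$ for all $t>0$. For $\theta=0$ this is no restriction.

**Assumption 3 (Balance).** For some $\kappa\ge1$, every $i$ satisfies $\pi_i:=\mathrm{Prob}\{Y=i\}\le\kappa/m$.

From now on $c$ and $C$ denote positive constants that depend only on $p,r,\theta,C_\theta,\kappa$. Their values may change between occurrences.

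We use standard Lagrange interpolation. Divide $\mathcal X$ into cubes of side $2^{-j}$. Let $\mathcal V_j$ consist of the continuous functions that are polynomials of degree at most $r$ in each variable on each cube. Its nodes are the points of $(r2^j)^{-1}\mathbb Z^p\cap\mathcal X$, and its dimension is $N_j=(r2^j+1)^p$. Let $\Phi_j(x)\in\mathbb R^{N_j}$ be the nodal basis, and let $q^j$ be the coordinatewise interpolant of $q$.

The spaces $\mathcal V_j$ are nested, and the absolute values of the entries of $\Phi_j(x)$ sum to at most $C$. Put
$$
b_j=B2^{-jr},\qquad v_j=\min\{b_j,b_j^2\}.
$$
Interpolation is local and reproduces Taylor polynomials. Hence, uniformly on $\mathcal X$,
$$
|q-q^j|_\infty\le Cb_j,\qquad |q^j|_1\le C,\qquad |q-q^j|_2^2\le Cv_j.\tag{2.2}
$$
The last bound follows from the first two, because $|v|_2^2\le\min\{|v|_\infty|v|_1,|v|_\infty^2\}$. Also, for any $k\ge4^{-r}$, the smallest $l\ge0$ with $2^{lp}\ge k$ satisfies
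$$
N_l\le Ck,\qquad b_l\le Bk^{-1/s}.\tag{2.3}
$$

The next lemma explains the parameter $R$. The quantity $R_\rho=\mathbb E\max_iq_i(X)$ is $m$ times the Bayes classification accuracy, so it measures how many classes can be told apart.

**Lemma 1.** *Under Assumptions 1 and 3, $R_\rho\le CR$.*

**Proof.** Clearly $R_\rho\le m$. Apply (2.3) with $k=B^{s/(1+s)}$, so that $N_l\le Ck$ and $b_l\le k$. Make the cubes of level $l$ disjoint by assigning their boundaries. On each cube $Q$,
$$
\int_Q|q_i^l|\,d\rho_X\le\kappa+Cb_l\,\rho_X(Q)\qquad\text{for all }i.
$$
The functions $q_i^l$ lie in a subspace of $L^1(Q,\rho_X)$ of dimension at most $(r+1)^p$. By Auerbach's lemma, this subspace has a basis $f_1,f_2,\dots$ of unit vectors whose coefficient functionals have norm one. Therefore, almost everywhere on $Q$,
$$
\max_i|q_i^l|\le\big(\kappa+Cb_l\rho_X(Q)\big)\sum_t|f_t|.
$$
Integrating, summing over the cubes and using (2.2) gives $R_\rho\le C(2^{lp}+b_l)\le Ck$. ∎

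### 2.2 Structured networks of varying rank

Fix $\epsilon\in(0,1]$. Let $J$ be the smallest $j\ge0$ with $b_j\le\epsilon$, and let $L=\log(eB/\epsilon)$. Then $J+1\le CL$. For $j\le J$ we have $b_j\ge2^{-r}\epsilon$ and $N_j\le C(B/b_j)^s$. Define
$$
u_j=\frac{v_j}{\epsilon^2}\ge4^{-r},\qquad k(u)=\min\big\{m,\ (uB)^{\frac s{1+s}},\ (uB^2)^{\frac s{2+s}}\big\},\qquad k_j=\lceil C_*L^3k(u_j)\rceil,
$$
where $C_*$ is a sufficiently large constant.

As in [17], the output layer is $F_\epsilon(t)=\epsilon^{-1}\{(t+\epsilon)_+-(t-\epsilon)_+-\epsilon\}$. It takes values in $[-1,1]$ and equals $\mathrm{sgn}(t)$ for $|t|\ge\epsilon$. The hypothesis space $\mathcal H_\epsilon$ consists of the functions
$$
d(x,x')=F_\epsilon\Big(1-\sum_{j=0}^J\Phi_j(x)^\top M_j\Phi_j(x')\Big),\tag{2.4}
$$
where each $M_j$ is symmetric, has rank at most $k_j$, and has entries bounded by $C_*B$.

We can write $M_j=A_j^\top\Sigma_jA_j$, where $\Sigma_j$ is a diagonal sign matrix and $A_j$ has at most $k_j$ rows, with entries bounded by $(C_*BN_j)^{1/2}$. Thus (2.4) applies the shared embedding $(A_j\Phi_j(x))_{j\le J}$ to both inputs and takes a signed inner product.

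**Main idea of the construction.** No part of the network is assigned to a class. The increment of $K$ between two resolutions pairs a fine detail of $q(x)$ with an approximation of $q(x')$. The coarse part of $q(x')$ lies in a function space of small dimension. The remainder has small Euclidean norm, because smoothness controls its largest coordinate and the simplex constraint controls its total mass. It can therefore be compressed by a random projection. The ranks $k_j$ balance these two costs.

**Lemma 2.** *We have $\sum_{j\le J}k_jN_j\le CL^4D_2(\epsilon)$.*

**Proof.** It suffices to show, for $b\ge2^{-r}\epsilon$, that
$$
k\big(\min\{b,b^2\}/\epsilon^2\big)(B/b)^s\le CD_2(\epsilon).
$$
If $R=m$, this follows from $k\le m$. Suppose $R=B^{s/(1+s)}$. The left side decreases for $b\ge1$, so we may assume $b\le1$. It then equals $(B/\epsilon)^su^{-s/2}k(u)$ with $u=b^2/\epsilon^2\in[4^{-r},\epsilon^{-2}]$.

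If $u\le B^s$, then
$$
u^{-s/2}k(u)\le Ru^{\frac s{1+s}-\frac s2}\le CR\min\{\epsilon^{-2},B^s\}^\gamma.
$$
If $u>B^s$, then $\min\{\epsilon^{-2},B^s\}=B^s$ and
$$
u^{-s/2}k(u)\le B^{\frac{2s}{2+s}}u^{\frac s{2+s}-\frac s2}\le B^{s-s^2/2}\le RB^{s\gamma}.\qquad∎
$$

### 2.3 Error analysis

We need the inner-product form of the Johnson–Lindenstrauss lemma [9]. See [14] for its use in entrywise matrix approximation.

**Lemma 3.** *Let $\xi_1,\dots,\xi_N$ and $\xi'_1,\dots,\xi'_N$ be vectors in a Euclidean space, with norms at most $t$ and $t'$ respectively. For every $\delta>0$, the matrix $(\langle\xi_a,\xi'_b\rangle)_{a,b}$ is entrywise within $\delta$ of a matrix of rank at most $C(tt'/\delta)^2\log(2N)$.*

**Theorem 2 (Approximation error).** *Under Assumptions 1 and 2, some $d\in\mathcal H_\epsilon$ satisfies $\mathcal E(d)-\mathcal E(d_\rho)\le C\epsilon^{1+\theta}$.*

**Proof.** Let $K_j(x,x')=\langle q^j(x),q^j(x')\rangle$. By (2.2) and Hölder's inequality, $\|K-K_J\|_\infty\le C\epsilon$. For $1\le j\le J$ put
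$$
G_j(x,x')=\langle q^j(x)-q^{j-1}(x),\ q^j(x')+q^{j-1}(x')\rangle.
$$
Then $K_j-K_{j-1}$ is the symmetric part of $G_j$. Moreover $G_j(x,x')=\Phi_j(x)^\top\mathbf G_j\Phi_j(x')$, where $\mathbf G_j$ is the matrix of values at the nodes of level $j$. This matrix has entries bounded by $CB$ and rank at most $\min\{m,N_j\}$.

For $l<j$ write $q^j+q^{j-1}=2q^l+z$. The term $2q^l$ contributes a matrix of rank at most $N_l$. By (2.2), $|z|_2^2\le Cv_l$ and $|q^j-q^{j-1}|_2^2\le Cv_j$. Lemma 3 shows that $\mathbf G_j$ is entrywise within $\epsilon/L$ of a matrix of rank at most
$$
N_l+CL^3u_jv_l .
$$
The same conclusion holds for $l\ge j$, since then $N_j\le N_l$.

Apply (2.3) with $k=(u_jB)^{s/(1+s)}$. This gives $N_l\le Ck$ and $u_jv_l\le u_jb_l\le k$. With $k=(u_jB^2)^{s/(2+s)}$ it gives $N_l\le Ck$ and $u_jv_l\le u_jb_l^2\le k$. Hence rank $CL^3k(u_j)$ suffices.

Let $M_j$ be the symmetric part of the approximating matrix, and let $M_0$ be the nodal matrix of $K_0$. For $C_*$ large these matrices are admissible in (2.4). Adding the errors over the levels gives
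$$
\sup_{x,x'}\Big|\sum_j\Phi_j(x)^\top M_j\Phi_j(x')-K(x,x')\Big|\le C\epsilon .
$$
The resulting $d$ agrees with $d_\rho$ wherever $|K-1|>(C+1)\epsilon$. Now (2.1) and Assumption 2 complete the proof. ∎

For a symmetric kernel $f$, write
$$
U_nf=\frac1{n(n-1)}\sum_{a\ne b}f(Z_a,Z_b),\qquad f^\circ(z,z')=f(z,z')-\mathbb Ef(z,Z')-\mathbb Ef(Z,z')+\mathbb Ef.
$$
We will use the following consequence of Jensen's inequality. If $h>0$, $\Omega$ is an event, and $\mathbb E[e^{h\xi_t}\mathbf 1_\Omega]\le1$ for $t=1,\dots,N$, then
$$
\mathbb E\big[\mathbf 1_\Omega\max_t(\xi_t)_+\big]\le h^{-1}\log(1+N).\tag{2.5}
$$

The next lemma controls the degenerate part of the empirical error even when most classes are empty. Its first step is the usual decoupling and symmetrization [6].

**Lemma 4.** *Let $m\ge1$ and let Assumption 3 hold. Let $\mathcal F$ be a finite set of symmetric functions $\Delta:\mathcal X^2\to[-2,2]$, and put $\phi_\Delta(z,z')=m\mathbf 1_{[y=y']}\Delta(x,x')$. For $\lambda\in(0,1]$,*
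$$
\mathbb E\max_{\Delta\in\mathcal F}\big\{|U_n\phi_\Delta^\circ|-\lambda\,\mathbb E|\phi_\Delta|\big\}\le C(1+\log|\mathcal F|)\Big(\frac{m\log(nm)}{\lambda n^2}+\frac1n\Big).
$$

**Proof.** Replace $\mathcal F$ by $\mathcal F\cup(-\mathcal F)$ and consider the convex function $\Psi(\xi)=\max_\Delta\{\xi_\Delta-\lambda\mathbb E|\phi_\Delta|\}$.

Let $I$ be a uniformly random subset of $\{1,\dots,n\}$. A sum over $a\ne b$ is four times the average over $I$ of the sum over $a\in I$, $b\notin I$. Next, $\phi^\circ(Z_a,Z_b)$ is the average, over an independent copy $\tilde Z$ of the sample, of
$$
\phi(Z_a,Z_b)-\phi(\tilde Z_a,Z_b)-\phi(Z_a,\tilde Z_b)+\phi(\tilde Z_a,\tilde Z_b).
$$
Exchanging $Z_a$ and $\tilde Z_a$ changes the sign of this expression, and likewise for $b$. We may therefore multiply it by $\sigma_a\sigma_b$, where the $\sigma_a$ are independent uniform signs. The four resulting sums have the same law. Jensen's inequality gives
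$$
\mathbb E\Psi\big((U_n\phi_\Delta^\circ)_\Delta\big)\le\mathbb E\Psi\Big(\Big(\frac{16m}{n(n-1)}\sum_iS_i(\Delta)\Big)_\Delta\Big),\tag{2.6}
$$
where $S_i(\Delta)$ is the sum of $\sigma_a\sigma_b\Delta(X_a,X_b)$ over $a\in I$, $b\notin I$ with $Y_a=Y_b=i$.

For a matrix $A$ with $h^2\|A\|_F^2\le1/4$, replacing the two independent sign vectors by Gaussian vectors gives
$$
\mathbb Ee^{h\sigma^\top A\sigma'}\le\det(\mathrm{Id}-h^2A^\top A)^{-1/2}\le1+h^2\|A\|_F^2.\tag{2.7}
$$
Let $\nu_i$ be the number of observations in class $i$. By the Chernoff bound, there is $k\le C(n/m+\log(nm))$ such that $\Omega=\{\max_i\nu_i\le k\}$ fails with probability at most $1/(nm)$. Take $h=\min\{\lambda/32,1/(2k)\}$.

Condition on $I$ and the labels. The sums $S_i$ are then independent. The matrix of $S_i$ has squared Frobenius norm at most $\nu_i^2$. The conditional mean of that squared norm is at most $\nu_i(\nu_i-1)t_i$, where $t_i=\mathbb E[|\Delta|\mid Y=Y'=i]$. By (2.7),
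$$
\mathbb E\big[e^{h\sum_iS_i}\mathbf 1_\Omega\big]\le\mathbb E\prod_i\big(1+h^2\nu_i(\nu_i-1)t_i\big)\le\prod_i\big(1+h^2n^2\pi_i^2t_i\big)\le e^{h^2n^2\mathbb E|\phi_\Delta|/m}.
$$
For the middle step, expand the product and use the multinomial factorial moments $\mathbb E\prod_{i\in T}\nu_i(\nu_i-1)\le\prod_{i\in T}(n\pi_i)^2$.

Apply (2.5) to the variables $\sum_iS_i(\Delta)-hn^2\mathbb E|\phi_\Delta|/m$. Since $32h\le\lambda$, the event $\Omega$ contributes at most $32m\log(1+|\mathcal F|)/(hn^2)$ to the right side of (2.6). Outside $\Omega$ the integrand is at most $16m$, which contributes at most $16/n$. Finally, $1/h\le32/\lambda+2k$. ∎

Let $\mathcal H$ be a class of symmetric functions with values in $[-1,1]$, compact in the uniform norm. Write $\mathcal N$ for the uniform covering number at radius $1/(nm)$, with centers in the set being covered. Define
$$
V_1=1+\sup_{x'}\log\mathcal N\big(\{d(\cdot,x'):d\in\mathcal H\}\big),\qquad V_2=1+\log\mathcal N(\mathcal H).
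$$
Complexities of one-variable sections are known to govern uniform convergence under product measures [5, 11]. Here the essential point is the factor that multiplies $V_1$.

**Theorem 3 (Estimation error).** *Let Assumptions 2 and 3 hold, and let $\hat d\in\mathcal H$ minimize $\mathcal E_S$ to within $2/n$. For every $t\in(0,1]$,*
$$
\mathbb E[\mathcal E(\hat d)-\mathcal E(d_\rho)]\le2\{\mathcal E(d_{\mathcal H})-\mathcal E(d_\rho)\}+C\Big\{t^{1+\theta}+\frac{R_\rho V_1}{tn}+\frac{mV_2\log(nm)}{tn^2}+\frac{V_2}n\Big\}.
$$

**Proof.** For $d\in\mathcal H$ put
$$
\Delta=d-d_\rho,\qquad f_d=(m\mathbf 1_{[y=y']}-1)\Delta,\qquad T(d)=\mathbb E[(K+1)|\Delta|].
$$
The excess risk is $\mathbb Ef_d$, and its empirical version is $U_nf_d$. We have $K+1\le|K-1|+2$. Also $\mathbb E|\Delta|\le\mathbb Ef_d/t+2C_\theta t^\theta$, by (2.1) and Assumption 2. Hence
$$
T(d)\le3\,\mathbb Ef_d/t+4C_\theta t^\theta.\tag{2.8}
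$$
Take $\lambda=t/18$. Hoeffding's decomposition reads
$$
\mathbb Ef_d-U_nf_d=2\int\Big(\mathbb Eg_{x'}-\frac1n\sum_ag_{x'}(Z_a)\Big)d\rho_X(x')-U_nf_d^\circ,
$$
where $g_{x'}(x,y)=(q_y(x')-1)\Delta(x,x')$.

*The linear part.* Fix $x'$. Let $W=\max_iq_i(x')\ge1$ and $T_{x'}=\int(K(x,x')+1)|\Delta(x,x')|\,d\rho_X(x)$. Since $\mathbb E[q_Y(x')\mid X=x]=K(x,x')$, we have
$$
|g_{x'}|\le2W,\qquad\mathbb Eg_{x'}^2\le2WT_{x'}.
$$
Put $h=\lambda/(2W)$. The inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ gives $\mathbb E\exp\{h(\mathbb Eg_{x'}-g_{x'})\}\le e^{h\lambda T_{x'}}$. Applying (2.5) to a cover of the sections at $x'$ yields
$$
\mathbb E\sup_{d}\Big\{\mathbb Eg_{x'}-\frac1n\sum_ag_{x'}(Z_a)-\lambda T_{x'}\Big\}\le\frac{2WV_1}{\lambda n}+\frac Cn .
$$
Integration over $x'$ turns $W$ into $R_\rho$ and $T_{x'}$ into $T(d)$.

*The degenerate part.* Write $f_d=m\mathbf 1_{[y=y']}\Delta-\Delta$ and pass to a cover of $\mathcal H$, at a cost of $C/n$. Apply Lemma 4 to the first term. Apply it to the second term with all labels merged into one class. The two subtracted quantities add up to $\lambda T(d)$.

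Together, these bounds show that $\Xi=\sup_d\{\mathbb Ef_d-U_nf_d-3\lambda T(d)\}$ satisfies
$$
\mathbb E\,\Xi\le C\Big\{\frac{R_\rho V_1}{tn}+\frac{mV_2\log(nm)}{tn^2}+\frac{V_2}n\Big\}.
$$
By (2.8) and the definition of $\hat d$,
$$
\tfrac12\{\mathcal E(\hat d)-\mathcal E(d_\rho)\}\le U_nf_{d_{\mathcal H}}+2/n+C_\theta t^{1+\theta}+\Xi .
$$
Taking expectations proves the theorem. ∎

**Theorem 4 (Excess generalization error).** *Let Assumptions 1–3 hold, and let $\hat d$ minimize $\mathcal E_S$ over $\mathcal H_{\epsilon_n}$ to within $2/n$. Then*
$$
\mathbb E[\mathcal E(\hat d)-\mathcal E(d_\rho)]\le C\log^6(n)\,\epsilon_n^{1+\theta}.
$$

**Proof.** Write $\epsilon=\epsilon_n$. Since $\mathbb EK=m\sum_i\pi_i^2\le\kappa$, the excess risk is at most $2(\kappa+1)$. This settles the case $\epsilon=1$.

Otherwise $n\ge\max\{n_1(\epsilon),n_2(\epsilon)\}$. In particular $m\le n^2$, $B/\epsilon\le n^{1/s}$ and $L\le C\log n$. All parameter ranges and Lipschitz constants in (2.4) are therefore at most $n^C$. Discretizing the matrices $A_j$, enumerating the signs $\Sigma_j$ and using Lemma 2 gives
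$$
V_2\le CD_2(\epsilon)\log^5n .
$$
For fixed $x'$, the argument of $F_\epsilon$ in (2.4) belongs to $\mathcal V_J$ and is bounded by $CLB$. Thus $V_1\le C(B/\epsilon)^s\log n$, and Lemma 1 gives $R_\rho V_1\le CD_1(\epsilon)\log n$.

Apply Theorems 2 and 3 with $t=\epsilon$. The claim follows from
$$
\frac{D_1}{\epsilon n}\le\epsilon^{1+\theta},\qquad\frac{mD_2}{\epsilon n^2}\le\epsilon^{1+\theta},\qquad\frac{D_2}n\le\epsilon^{2+\theta-2\gamma}\le\epsilon^{1+\theta}.\qquad∎
$$

**Remark.** The exact products in (2.4) are only a convenience. Each entry of $\Phi_j$ is a polynomial of bounded degree in boundedly many clipped linear functions. A product on $[-1,1]^2$ is computed to accuracy $\delta$ by a ReLU network of size $O(\log(1/\delta))$ [16]. When $\epsilon_n<1$, rescaling and substituting these networks turns (2.4) into a ReLU network of depth $O(\log n)$ with $O(D_2\log^5n)$ weights, and changes it uniformly by at most $1/(nm)$. Both risks then change by at most $1/n$. Theorem 4 therefore also holds for the empirical minimizer over these deep ReLU networks.

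## 3 Lower bounds and generalization to unseen classes

We follow Assouad's method, as in [1]. Labels come in pairs with hidden random signs, a device from uniformity testing [12]. The additional ingredient is that each pair carries a whole sign vector, and a single coordinate of that vector matters for each unknown bit of the true metric.

### 3.1 A family of hard distributions

Let $G,N,u$ be positive integers with $G\le m/8$, and let $\delta>0$ satisfy $a:=5\delta\sqrt u\le1/4$. Put
$$
M=\Big\lfloor\frac m{8G}\Big\rfloor,\qquad\beta=\frac{2GM}m\in\Big[\frac18,\frac14\Big],\qquad\lambda=\frac{\delta^\theta}8 .
$$
Name $\beta m$ of the labels $(g,i,\sigma)$, with group $g\le G$, index $i\le M$ and sign $\sigma=\pm1$. Split the others into a set $\mathcal Y_2$ of size $\beta m$ and a set $\mathcal Y_3$ of size $(1-2\beta)m$.

The distributions are indexed by vectors $\omega_{h,g},\xi_{g,i}\in\{\pm1\}^u$, where $h\le N$. Using the ordinary dot product, write
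$$
t_{h,g,i}=\sin\big(\omega_{h,g}\cdot\xi_{g,i}/\sqrt u\big).
$$
The marginal $\rho_X$ is supported on disjoint cubes, called cells, and is uniform on each. The vector $q$ is constant on each cell, as given in the table. Here $e=\pm1$ and $l\le u$.

| Cell | Mass | Nonzero coordinates of $q$ |
|---|---|---|
| query $(h,e)$ | $\frac\lambda{2N}$ | $1+\sigma e\,a\,t_{h,g,i}$ at every $(g,i,\sigma)$, and $\frac1\beta-1$ on $\mathcal Y_2$ |
| key $(g,l,e)$ | $\frac{\beta(1-\lambda)}{2Gu}$ | $\frac G\beta(1+\sigma e\,\xi_{g,i,l})$ at $(g,i,\sigma)$, for this $g$ only |
| first filler | $\beta-\lambda(1-\beta)$ | $\frac1\beta$ on $\mathcal Y_2$ |
| second filler | $1-2\beta$ | $\frac1{1-2\beta}$ on $\mathcal Y_3$ |

The masses sum to one, and each vector is nonnegative with $|q|_1=1$. Summing over the cells gives $\int q_y\,d\rho_X=1$ for every label $y$. Thus all classes are equally likely.

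Draw $\omega$ and $\xi$ independently and uniformly. Let $\mathcal A$ be the event that, for all $h,g,l$ and all $l'\ne l$,
$$
\frac{\omega_{h,g,l}}M\sum_i\xi_{g,i,l}\,t_{h,g,i}\ge\frac1{5\sqrt u},\qquad\Big|\frac1M\sum_i\xi_{g,i,l}\,\xi_{g,i,l'}\Big|\le\frac12 .
$$

**Lemma 5.** *There is a constant $B_0=B_0(p,r)\ge1$ with the following property. If*
$$
G(Gu)^{1/s}\le B/B_0,\qquad aN^{1/s}\le B/B_0,\tag{3.1}
$$
*then the cells can be placed, independently of $(\omega,\xi)$, and $q$ can be extended to $\mathcal X$, so that on $\mathcal A$ the distribution belongs to $\mathcal P(m,B)$. On $\mathcal A$, the value of $K$ between the query cell $(h,e)$ and the key cell $(g,l,e')$ satisfies*
$$
ee'\omega_{h,g,l}\,(K-1)\ge\delta.\tag{3.2}
$$
*The event $\mathcal A$ is certain when $u=1$. In general,*
$$
\mathrm{Prob}(\mathcal A^c)\le Gu(N+u)\,e^{-m/(800Gu)}.\tag{3.3}
$$

**Proof.** *Smoothness.* Fix a smooth function from the unit cube to $[0,1]$ that vanishes near the boundary and equals one on the concentric cube of half the side. Suppose that $q$ equals $v$ on a cube of fixed size and that we wish to insert values $v^{(1)},\dots,v^{(k)}$. Split the cube into $\lceil k^{1/p}\rceil^p$ subcubes. On the $j$-th, add $v^{(j)}-v$ times the rescaled bump. This preserves nonnegativity and $|q|_1=1$. The added function has Sobolev norm at most $Ck^{1/s}\max_j|v^{(j)}-v|_\infty$ in each coordinate.

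Start with $q\equiv(1,\dots,1)$ and four fixed disjoint cubes. Insert the key values in the first cube and the filler values in the next two. In the fourth, first insert the query value with $a$ replaced by $0$. Then insert the $2N$ query values in the cube where this value is taken. The resulting norm is at most $C\max\{G(Gu)^{1/s},aN^{1/s}\}$, so (3.1) gives Assumption 1.

*Noise.* Between a query cell and a key cell,
$$
K=1+\frac{ee'a}M\sum_i\xi_{g,i,l}\,t_{h,g,i},
$$
which proves (3.2). Between key cells of the same group,
$$
K=\frac G\beta\Big(1+\frac{ee'}M\sum_i\xi_{g,i,l}\,\xi_{g,i,l'}\Big),
$$
and on $\mathcal A$ this is either $0$ or at least $2$. Between two query cells, $K\ge(1-\beta)^2/\beta\ge9/4$. All remaining values are $0$ or at least $4/3$.

Hence, for $t<1/4$, the event $|K-1|\le t$ involves only query–key pairs. Its probability is zero for $t<\delta$, and at most $\lambda\le t^\theta$ otherwise. For $t\ge1/4$, Assumption 2 holds because $C_\theta\ge4^\theta$.

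*Probability of $\mathcal A$.* The addition formula for the sine gives
$$
\mathbb E_\xi[\omega_{h,g,l}\,\xi_{g,i,l}\,t_{h,g,i}]=\sin(u^{-1/2})\cos^{u-1}(u^{-1/2})\ge\frac2{5\sqrt u}.
$$
For $u=1$ the variable is identically $\sin1$. In general, Hoeffding's inequality, a union bound and $M\ge m/(16G)$ give (3.3). ∎

### 3.2 The minimax lower bound

For distributions on a finite set, let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is subadditive over product measures, and the total variation distance is at most $H$ [13].

**Lemma 6.** *For distributions $\mu_\pm$ and $\nu_\pm$, let $Q_\pm=\frac12(\mu_\pm\otimes\nu_++\mu_\mp\otimes\nu_-)$. Then*
$$
H^2(Q_+,Q_-)\le2\,H^2(\mu_+,\mu_-)\,H^2(\nu_+,\nu_-).
$$

**Proof.** The quantity $\Gamma(P,Q)=\sum\frac{(P-Q)^2}{2(P+Q)}$ lies between $H^2/2$ and $H^2$. Write $\mu_\pm=\bar\mu(1\pm f)$ and $\nu_\pm=\bar\nu(1\pm f')$. Then $Q_\pm=(\bar\mu\otimes\bar\nu)(1\pm ff')$, so
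$$
\Gamma(Q_+,Q_-)=\mathbb E_{\bar\mu}f^2\ \mathbb E_{\bar\nu}f'^2=\Gamma(\mu_+,\mu_-)\,\Gamma(\nu_+,\nu_-).\qquad∎
$$

**Proposition 2.** *There is a constant $c_1>0$ such that, if (3.1) holds, $\mathrm{Prob}(\mathcal A^c)\le1/8$, and*
$$
n\min\Big\{1,\frac n{mu}\Big\}\le c_1NG\,\delta^{-2-\theta},\tag{3.4}
$$
*then $\mathcal M(n,m,B)\ge c\,\delta^{1+\theta}$.*

**Proof.** Consider any algorithm. By Proposition 1 we may assume $|\hat d|\le1$. For $\iota=(h,g,l)$, let $\hat\omega_\iota\in[-1,1]$ be the average of $-ee'\hat d(x,x')$ over $x$ in the query cells $(h,e)$ and $x'$ in the key cells $(g,l,e')$, with $e,e'=\pm1$. By (2.1) and (3.2), on $\mathcal A$,
$$
\mathcal E(\hat d)-\mathcal E(d_\rho)\ge\delta\lambda\beta(1-\lambda)\cdot\frac1{NGu}\sum_\iota(1-\omega_\iota\hat\omega_\iota).\tag{3.5}
$$
We claim that $\mathbb E[\omega_\iota\hat\omega_\iota]\le1/4$ for every $\iota$, without conditioning on $\mathcal A$. Granting this, the average in (3.5), multiplied by $\mathbf 1_{\mathcal A}$, has expectation at least $3/4-2/8=1/2$. The proposition then follows from Lemma 5.

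To prove the claim, fix $\iota=(h,g,l)$ and put $\zeta_i=\xi_{g,i,l}$. Condition on the following:

- all coordinates of $\omega$ and $\xi$ other than $\omega_\iota,\zeta_1,\dots,\zeta_M$;
- all inputs in the sample;
- all labels in the sample, except for their signs $\sigma$.

The law of the last two items does not depend on $(\omega,\xi)$. Thus $\omega_\iota,\zeta_1,\dots,\zeta_M$ remain independent and uniform. Signs of labels outside group $g$ are independent of these variables and can be ignored.

Consider the observations with label $(g,i,\pm)$. Let $k_i$, $k_i'$ and $k_i''$ count those in the query cells $(h,\pm)$, in the other query cells, and in the key cells $(g,l,\pm)$. The signs of the first $k_i$ observations have a law $\mu_{\omega_\iota\zeta_i}$ that depends only on the product $\omega_\iota\zeta_i$. The remaining signs have a law $\nu_{\zeta_i}$ that depends only on $\zeta_i$.

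A sign observed in a query cell has mean in $[-1/4,1/4]$. Flipping one term of the dot product changes this mean by at most $2a/\sqrt u=10\delta$. Key cells with $l'\ne l$ do not involve $\zeta_i$. Consequently,
$$
H^2(\mu_+,\mu_-)\le C\delta^2k_i,\qquad H^2(\nu_+,\nu_-)\le C\min\{1,\delta^2k_i'+k_i''\}.
$$
Given $\omega_\iota$, different indices $i$ are independent. By Lemma 6, the squared Hellinger distance between the conditional laws of the data under $\omega_\iota=\pm1$ is at most
$$
C\delta^2\sum_{i\le M}k_i\min\{1,\delta^2k_i'+k_i''\}.\tag{3.6}
$$
The three counts belong to disjoint events of probabilities at most $2\lambda/(Nm)$, $2/m$ and $2/(mu)$. For disjoint events, the expected product of the counts is at most $n^2$ times the product of the probabilities. Since $\delta^2\le1/u$ and $M\le m/G$, the expectation of (3.6) is at most
$$
C\,\frac{\delta^{2+\theta}n}{NG}\min\Big\{1,\frac n{mu}\Big\}.
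$$
For small $c_1$ this is at most $1/16$. The expected total variation distance is then at most $1/4$, and it bounds $\mathbb E[\omega_\iota\hat\omega_\iota]$. ∎

**Theorem 5 (Minimax lower bound).** *For $n\ge2$, $m\ge8$ and $B\ge B_0$, we have $\mathcal M(n,m,B)\ge c\,\epsilon_n^{1+\theta}$. This remains true if the classes are required to be equally likely.*

**Proof.** Write $\epsilon=\epsilon_n$ and $B'=B/B_0\ge1$. By continuity, $n\le\max\{n_1,n_2\}$ at this $\epsilon$. For an integer $u$ with $1\le u\le\min\{\epsilon^{-2},B'^s\}$, choose
$$
N=\Big\lfloor\Big(\frac{B'}{\epsilon\sqrt u}\Big)^s\Big\rfloor,\qquad G=\Big\lfloor\min\Big\{\frac m8,\Big(\frac{B'^s}u\Big)^{\frac1{1+s}}\Big\}\Big\rfloor,\qquad\delta=c_2\epsilon,
$$
with $c_2\le1/20$. Then $N,G\ge1$, $a\le1/4$, and (3.1) holds. We first fix a large constant $C_2\ge3$, as required in Case 2, and then take $c_2$ small.

**Case 1: $n\le C_2n_1$ or $\gamma=0$.** Take $u=1$. Then $\mathcal A$ is certain and $NG\ge cD_1$. Under either hypothesis,
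$$
\min\{n,n^2/m\}\le C_2D_1\epsilon^{-2-\theta}.
$$
So (3.4) holds for small $c_2$.

**Case 2: $\gamma>0$ and $C_2n_1<n\le n_2$.** Here $s<1$. Put $\Lambda=(B/\epsilon)^s\ge1$. From $C_2^2n_1^2<n_2^2\le mn_1\epsilon^{-2}$ we get
$$
m\ge C_2^2R\Lambda.\tag{3.7}
$$
In particular $R=B^{s/(1+s)}\le m/8$, so the bound $m/8$ in the definition of $G$ is inactive. Take $u=\lfloor\min\{\epsilon^{-2},B'^s\}\rfloor$. Then
$$
NGu\ge cR\Lambda\,u^{1-\frac s2-\frac1{1+s}}=cD_1u^\gamma\ge cD_2 .
$$
Since $n^2/m\le D_2\epsilon^{-2-\theta}$, condition (3.4) holds for small $c_2$.

It remains to bound $\mathrm{Prob}(\mathcal A^c)$. By (3.1), $Gu\le B^s\le\Lambda$, and also $N\le\Lambda$. By (3.7),
$$
\frac m{Gu}\ge C_2^2R\epsilon^{-s}\ge C_2^2\Lambda^{\frac1{1+s}}\ge C_2^2\sqrt\Lambda .
$$
Thus (3.3) is at most $2\Lambda^2\exp(-C_2^2\sqrt\Lambda/800)$. For a large absolute constant $C_2$ this is at most $1/8$ for all $\Lambda\ge1$.

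In both cases Proposition 2 applies. ∎

Theorems 4 and 5 together prove Theorem 1.

### 3.3 The threshold for unseen classes

We now return to the assumption $\|p_i\|_{W^{r,\infty}}\le1$ of [17].

**Corollary 1.** *Let $B=m\ge\max\{8,B_0\}$, and put*
$$
\alpha=\frac pr+\frac p{p+r},\qquad\chi=\max\Big\{\alpha,\frac{1+\alpha}2\Big\}.
$$

1. *If $n\le m^\chi$, then $\mathcal M\ge c$. If $n\ge m^{\chi+\zeta}$ for a fixed $\zeta>0$, then $\mathcal M$ tends to zero polynomially in $n$.*
2. *As $m\to\infty$, one can have $\mathcal M\to0$ with $n=o(m)$ if and only if $r/p>(1+\sqrt5)/2$.*
3. *If $r/p<(1+\sqrt5)/2$, then up to constants and a factor $\log^6n$, the minimax risk is*
$$
\min\Big\{1,\frac{m^\alpha}n\Big\}^{\frac{(\theta+1)r}{p+(\theta+2)r}}.
$$

**Proof.** We have $\max\{n_1(1),n_2(1)\}=m^\chi$ and $\max\{n_1(\epsilon),n_2(\epsilon)\}\le m^\chi\epsilon^{-(3+\theta+s)}$. With Theorem 1 this gives the first statement.

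Next, $\chi<1$ is equivalent to $s+\frac s{1+s}<1$, that is, to $s^2+s<1$. This means $r/p>(1+\sqrt5)/2$, which proves the second statement.

Finally, if $\alpha\ge1$, then $n_1\ge m\epsilon^{-2}$, so $n_2^2\le mn_1\epsilon^{-2}\le n_1^2$. Solving $n=n_1(\epsilon)$ gives the third statement. ∎

**Remark.** The label of a test point occurs in the sample with probability at most $\kappa n/m$. The second statement therefore concerns classes that were never observed. It does not assume that the classes are themselves drawn at random.

**Remark.** The quantity $n^2/m$ is the order of the expected number of similar pairs in the sample. Its appearance parallels collision counting in uniformity testing [12] and covariance estimation from sparsely sampled curves [2]. For $r\le p$, the rate in Theorem 1 depends on $n$ only through $\min\{n,n^2/m\}$. For $r>p$ this fails in general, because observations must pay for $D_1$ parameters while similar pairs must pay for the larger number $D_2$.

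## 4 Conclusion

We have determined the minimax excess risk of metric and similarity learning under the balanced hinge risk, jointly in the sample size and the number of classes, up to logarithmic factors. Excess risk of order $\epsilon^{1+\theta}$ requires about $\max\{n_1(\epsilon),n_2(\epsilon)\}$ observations, and structured networks with no class-specific components attain this bound. For conditional probabilities in the unit Sobolev ball, the true metric can be learned before most classes have been seen exactly when $r/p$ exceeds the golden ratio.

Our estimator uses the parameters $r$, $B$ and $\theta$, and it solves a nonconvex problem. Adaptive and computationally efficient versions, the exact logarithmic factors, and heavy-tailed class frequencies remain open.
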